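\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\HS}{D_{\mathrm{HS}}}
\newcommand{\eps}{\varepsilon}

\title{$\alpha$-GAN with a Logistic Discriminator:\\ Convergence, Robustness, and Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
With an unrestricted discriminator, the divergences induced by $\alpha$-GAN are equivalent in convergence for all $\alpha$. We determine the role of $\alpha$ when the discriminator is a logistic model. For $\alpha\ge1$ the divergences then form a strict hierarchy, and the halfspace distance that can go undetected has supremum exactly $2^{1/\alpha}-1$. For a Gaussian location generator and contaminated data, we compute the exact maximum bias in every dimension; the breakdown point is $1-(2^\alpha-1)^{-1/\alpha}$. Finally, for $n$ samples in $\R^d$, we identify a critical order $\alpha\asymp\sqrt{n/d}$. At this order, and at no other, $\alpha$-GAN can both return exactly the sample mean on clean data, with high probability, and attain the minimax rate under an unknown fraction of adversarial corruptions.
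\end{abstract}

\section{Introduction}
A generative adversarial network (GAN)~\cite{Goodfellow} fits a generated distribution $P_{G_\theta}$ to a real distribution $P_r$ by playing against a discriminator $D_\omega:\R^d\to[0,1]$ that tries to tell the two apart. In $\alpha$-GAN~\cite{KSS}, the discriminator is scored by $\alpha$-loss~\cite{Sypherd}, $\alpha\in(0,\infty]$. With $\beta:=1-1/\alpha$, the game is
\begin{equation}\label{eq:game}
\inf_\theta\sup_\omega\ \E_{X\sim P_r}\frac{D_\omega(X)^\beta-1}{\beta}+\E_{X\sim P_{G_\theta}}\frac{(1-D_\omega(X))^\beta-1}{\beta}.
\end{equation}
The limit $\alpha=1$ is the vanilla GAN, and $\alpha=\infty$ is the total variation (TV) GAN. If $D_\omega$ is unrestricted, the inner supremum is an Arimoto divergence plus a constant. Kurri \emph{et al.}~\cite[Theorem~2]{KWSS} proved that these divergences are all equivalent in convergence, and Welfert \emph{et al.}~\cite{Welfert} extended the result to symmetric $f$-divergences.

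The experiments in~\cite{KWSS} nevertheless depend strongly on $\alpha$, and the role of $\alpha$ for noisy data is left open there. Those experiments use the \emph{logistic discriminator}
\begin{equation}\label{eq:logistic}
D_\omega(x)=\sigma(w\cdot x+b),\qquad \sigma(t)=1/(1+e^{-t}),\qquad \omega=(w,b)\in\R^{d+1}.
\end{equation}
This suggests a question: \emph{what does $\alpha$-GAN learn with this discriminator, and how should $\alpha$ be chosen?}

The closest earlier work treats two values of $\alpha$. For Gaussian mean estimation with~\eqref{eq:logistic}, Gao \emph{et al.}~\cite{Gao} showed that the vanilla GAN returns the sample mean, which is efficient but has no robustness. They also showed that the TV GAN attains the minimax rate $\sqrt{d/n}+\eps$~\cite{CGR} under $\eps$-contamination. Robust versions of the vanilla GAN and of other $f$-GANs have been obtained by adding hidden layers or splines and constraining their weights~\cite{Gao,Wu,WangTan}. To our knowledge, the range $1<\alpha<\infty$ has not been analyzed for~\eqref{eq:logistic}. Our contributions are the following.
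\begin{itemize}[leftmargin=*]
\item Every $\alpha\le1$ matches means and nothing more, while the divergences for $\alpha\ge1$ are pairwise inequivalent. We find the exact resolution of each one (Theorem~\ref{thm:hier}).
\item Every $\alpha>1$ gives a robust estimator of a Gaussian mean, with no hidden layer and no weight constraint. We find its exact maximum bias curve and breakdown point (Theorem~\ref{thm:bias}).
\item We prove finite-sample bounds that are uniform in $\alpha$. The exact agreement with the sample mean known at $\alpha=1$ persists up to order $\sqrt{n/d}$, and the minimax robustness known at $\alpha=\infty$ persists down to the same order. Both ranges are sharp (Theorem~\ref{thm:finite} and Corollary~\ref{cor}).
\end{itemize}

\section{Main Results}
Write $Ph$ for $\E_{X\sim P}h(X)$ and $\|\cdot\|$ for the Euclidean norm. Define
\begin{equation}\label{eq:div}
g_\alpha(t):=\int_1^{2\sigma(t)}z^{\beta-1}dz,\qquad J_\alpha(f;P,Q):=Pg_\alpha(f)+Qg_\alpha(-f),\qquad \Delta_\alpha(P,Q):=\sup_{f\text{ affine}}J_\alpha(f;P,Q).
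\end{equation}
The objective in~\eqref{eq:game} at $D_\omega=\sigma(f)$ is $2^{-\beta}J_\alpha$ plus a constant. Hence $\alpha$-GAN with discriminator~\eqref{eq:logistic} minimizes $\Delta_\alpha(P_r,P_{G_\theta})$, and we call any global minimizer a \emph{solution}. Taking $f=0$ shows that $\Delta_\alpha\ge0$.

\subsection{Convergence: A Strict Hierarchy in $\alpha$}
We compare divergences as in~\cite{Liu,KWSS}, allowing them to vanish on distinct distributions.
\begin{definition}
A divergence $\tau_1$ is stronger than $\tau_2$ if $\tau_1(P,Q_n)\to0$ implies $\tau_2(P,Q_n)\to0$ for all $P$ and $(Q_n)$. It is strictly stronger if, in addition, the converse fails.
\end{definition}
The \emph{halfspace distance} is $\HS(P,Q):=\sup_H\,(P(H)-Q(H))$, where $H$ ranges over open and closed halfspaces. For $d=1$ it is the Kolmogorov distance.

\begin{theorem}\label{thm:hier}
Consider distributions on a closed Euclidean ball in $\R^d$.
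\begin{enumerate}[label=(\alph*)]
\item $\Delta_\alpha(P,Q)$ is nondecreasing in $\alpha$.
\item Let $\alpha\le1$. Then $\Delta_\alpha(P,Q)=0$ if and only if $P$ and $Q$ have the same mean. If $P$ is not supported on a hyperplane, then $\Delta_\alpha(P,Q_n)\to0$ if and only if the means of $Q_n$ converge to that of $P$.
\item For $\alpha\in[1,\infty]$,
\begin{equation}\label{eq:res}
\sup\{\HS(P,Q):\Delta_\alpha(P,Q)=0\}=2^{1/\alpha}-1.
\end{equation}
Consequently, $\Delta_{\alpha_2}$ is strictly stronger than $\Delta_{\alpha_1}$ whenever $1\le\alpha_1<\alpha_2\le\infty$.
\end{enumerate}
\end{theorem}
\begin{remark}
The zero set in part (b) is an instance of the moment matching effect of~\cite{Liu} and~\cite[Section~3.2]{Gao}, which rests on concavity in the logit. Part (c) describes what happens once concavity is lost.
\end{remark}
\begin{proof}[Proof sketch]\let\qed\relax
A hard threshold beats the constant discriminator $1/2$ exactly when its advantage exceeds $2^{1/\alpha}-1$. For sharpness, we place a smaller discrepancy at a very fine scale, where only nearly hard thresholds can detect it. The full argument is in Appendix~\ref{app:hier}.
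\end{proof}

\subsection{Robustness: Maximum Bias and Breakdown Point}
We turn to noisy real data. Let $\N_\theta$ denote the Gaussian distribution with mean $\theta\in\R^d$ and identity covariance, and take $P_{G_\theta}=\N_\theta$. In Huber's model, $P_r=(1-\eps)\N_\mu+\eps\nu$ with $\nu$ arbitrary. The \emph{maximum bias} $B_\alpha(\eps)$ is the supremum of $\|\hat\theta-\mu\|$ over all $\nu$ and all solutions $\hat\theta$. For $\alpha\le1$ and $\nu$ a point mass, the solution is the mean of $P_r$, so $B_\alpha(\eps)=\infty$ for all $\eps>0$.

For $\alpha>1$ the answer involves a weighted form of the integral in the Arimoto divergence. With $\varphi$ the standard normal density, set
\begin{equation}\label{eq:Lambda}
\Lambda(r):=\int_\R\big((1-\eps)^\alpha\varphi(x)^\alpha+\varphi(x-r)^\alpha\big)^{1/\alpha}dx,\qquad r\ge0.
\end{equation}
Expressions at $\alpha=\infty$ are read as limits.

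\begin{theorem}\label{thm:bias}
Let $\alpha\in(1,\infty]$, $\eps\in(0,1)$ and $d\ge1$. Solutions exist for every $\nu$, and $B_\alpha(\eps)$ is finite if and only if
\begin{equation}\label{eq:bp}
\eps<\eps^*_\alpha:=1-(2^\alpha-1)^{-1/\alpha}.
\end{equation}
In that case $B_\alpha(\eps)$ is the unique root $r$ of
\begin{equation}\label{eq:curve}
\Lambda(r)=\Lambda(0)+\eps.
\end{equation}
For finite $\alpha$, we have $B_\alpha(\eps)\ge2\sqrt{\eps/(\alpha-1)}$ for all $\eps$, and
\begin{equation}\label{eq:small}
B_\alpha(\eps)=(1+o(1))\sqrt{\frac{2^{3-1/\alpha}}{\alpha-1}\,\eps}\qquad\text{as }\eps\to0.
\end{equation}
\end{theorem}
\begin{remark}
The breakdown point $\eps^*_\alpha$ passes continuously from $0$ at $\alpha=1$ to $1/2$ at $\alpha=\infty$. The latter value is known, since the TV GAN minimizes $\HS$; see Zhu \emph{et al.}~\cite{ZJS}, who also give an upper bound on the bias. For certain $f$-GANs with \emph{unrestricted} discriminators, Wang and Tan~\cite{WangTan} bound the bias by $O(\sqrt\eps)$. Our upper bound follows the minimum distance argument of Donoho and Liu~\cite{DonohoLiu}. The main point is that it is exact for every $\alpha$, $\eps$ and $d$.
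\end{remark}
\begin{proof}[Proof sketch]\let\qed\relax
Put the outliers far to the right. An increasing discriminator can accept them while staying almost constant on the clean data, and so earns nearly $\Lambda(0)+\eps$ in suitable units. The generator lowers this payoff slightly by moving right. It stops only when a decreasing discriminator, which gives up the outliers and earns $\Lambda(r)$, does equally well. Such a switch between the two signs of $w$ was observed numerically for the TV GAN in~\cite[Fig.~1]{Gao}. Appendix~\ref{app:bias} gives the details.
\end{proof}

\subsection{Finite Samples: The Critical Order $\alpha\asymp\sqrt{n/d}$}
Both results so far favor large $\alpha$. With finitely many samples there is a cost, because a discriminator of fine resolution also reacts to sampling noise. Let $Y_1,\dots,Y_n$ be independent draws from $\N_\mu$, with sample mean $\bar Y$. An \emph{$\eps$-corruption} replaces at most $\eps n$ of them by arbitrary points, chosen with knowledge of the sample. We train on the empirical distribution of the corrupted sample. Expectations under the generator are exact, since synthetic samples are unlimited. For $\delta\in(0,1)$, put
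\[
\eta:=\sqrt{\big(d+\log(1/\delta)\big)/n}.
\]

\begin{theorem}\label{thm:finite}
There are universal constants $c,C>0$ such that the following hold whenever $\eta\le c$.
\begin{enumerate}[label=(\alph*)]
\item With probability at least $1-\delta$, we have $\|\bar Y-\mu\|\le C\eta$ and, simultaneously for all $\alpha\in(1,\infty]$, all $\eps\in[0,c\beta]$, all $\eps$-corruptions and all solutions $\hat\theta$,
\begin{equation}\label{eq:finite}
\|\hat\theta-\bar Y\|\le C\Big(\eps+\sqrt{\frac{\eps}{\alpha-1}}+\eta\,\mathbf 1\{\alpha\eta>c\}\Big).
\end{equation}
In particular, $\hat\theta=\bar Y$ if $\eps=0$ and $\alpha\le c/\eta$.
\item Let $1<\alpha\le c/\eta$ and $0<\eps\le c/\alpha$, with $\eps n$ an integer. With probability at least $1-\delta$, there is an $\eps$-corruption whose unique solution satisfies $\|\hat\theta-\bar Y\|\ge c\sqrt{\eps/\alpha}$.
\item Let $\eps=0$ and $C\sqrt{n/d}\le\alpha\le\infty$. The probability that $\bar Y$ is a solution is at most $Ce^{-cd}$. For fixed $d$, it tends to zero if $n\to\infty$ and $\alpha/\sqrt n\to\infty$.
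\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]\let\qed\relax
The proof, given in Appendices~\ref{app:ab} and~\ref{app:c}, has three parts.
\begin{itemize}[leftmargin=*]
\item At $\theta=\bar Y$ the linear term of the objective vanishes. A discriminator of slope $s$ then gains $O(\eta\min(s^2,1))$ from sampling noise, and pays at least of order $\min(s^2,1)/\alpha$ for departing from $1/2$. For small $\alpha\eta$, the value of the game is therefore exactly zero. A perturbation bound gives (a).
\item Shifting $\eps n$ points by a small multiple of $1/\sqrt{\alpha\eps}$ keeps the value at zero, so the solution follows the corrupted mean. This gives (b).
\item For large $\alpha$, some halfspace makes the value at $\bar Y$ positive. Almost surely all optimal discriminators then point in one direction, and the generator gains by moving along it. This gives (c).
\end{itemize}
\end{proof}

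Taking $\delta=e^{-d}$ and using $\sqrt{\eps/(\alpha-1)}\le\eps+1/(\alpha-1)$ in~\eqref{eq:finite} yields a tuning rule that does not involve $\eps$.
\begin{corollary}\label{cor}
There are universal $c',C'>0$ with the following property. Let $n\ge C'd$ and $\alpha=c'\sqrt{n/d}$. With probability at least $1-e^{-d}$, the unique solution on the clean sample is $\bar Y$, and every solution for every $\eps$-corruption with $\eps\le c'$ satisfies
\[
\|\hat\theta-\mu\|\le C'\big(\sqrt{d/n}+\eps\big).
\]
\end{corollary}
No other order of $\alpha$ has both properties. If $\alpha\sqrt{d/n}\to\infty$, the first fails by part (c). If $\alpha\sqrt{d/n}\to0$, part (b) with $\delta=e^{-d}$ and $\eps=\lceil\eta n\rceil/n$ gives an error that exceeds the minimax rate by a factor of order at least $(\alpha\eta)^{-1/2}\to\infty$.

\begin{remark}
Combining efficiency with robustness is a classical aim. Minimum Hellinger distance estimators are asymptotically efficient~\cite{Beran,Lindsay}, and $\rho$-estimators agree with maximum likelihood for large samples in regular models~\cite{BBS}. Robustness in Hellinger distance gives a bound of order $\sqrt\eps$, comparable to a fixed $\alpha$ here. Asymptotic efficiency of adversarial estimators with rich discriminators is shown in~\cite{Kaji}. One can also obtain the two properties in Corollary~\ref{cor} by testing $\bar Y$ against a robust estimate and switching between them. The corollary shows that the unmodified $\alpha$-GAN objective already has both.
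\end{remark}

\section{Illustration}
Table~\ref{tab} evaluates \eqref{eq:res}, \eqref{eq:bp} and \eqref{eq:small}. The breakdown point is close to $1/2$ already at $\alpha=4$, whereas the resolution and the bias continue to improve.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$\alpha$ & $1$ & $1.1$ & $2$ & $4$ & $10$ & $20$\\ \hline
Resolution $2^{1/\alpha}-1$ & 1 & 0.878 & 0.414 & 0.189 & 0.072 & 0.035\\ \hline
Breakdown point $\eps_\alpha^*$ & 0 & 0.115 & 0.423 & 0.492 & 0.500 & 0.500\\ \hline
$\lim_{\eps\to0}B_\alpha(\eps)/\sqrt\eps$ & $\infty$ & 6.53 & 2.38 & 1.50 & 0.91 & 0.64\\ \hline
\end{tabular}
\caption{Rounded values of the constants in Theorems~\ref{thm:hier} and~\ref{thm:bias}}
\label{tab}
\end{table}

In the toy dataset of~\cite{KWSS}, $P_r$ is uniform on the seven-bit encodings of $0,2,\dots,126$. A fair choice between $0$ and $126$ has the same mean bit vector. By Theorem~\ref{thm:hier}(b), this collapsed distribution is globally optimal for every $\alpha\le1$. At $\alpha=20$, in contrast, any distribution on $\{0,1\}^7$ with zero divergence has its cumulative distribution function within $0.036$ of that of $P_r$, because an integer is a linear function of its bits. This agrees with the better fit reported at $\alpha=20$ in~\cite{KWSS}, although our theorems do not describe the training dynamics used there.

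\section{Conclusion}
For a logistic discriminator, $\alpha$ sets a resolution of order $1/\alpha$ below which differences other than the mean can go undetected. This makes the divergences inequivalent and governs the bias under contamination. Matching the resolution to the sampling noise $\sqrt{d/n}$ combines the guarantees of the vanilla and TV GANs in one estimator. Our results concern global solutions, and Theorems~\ref{thm:bias} and~\ref{thm:finite} assume a known covariance. Gradient-based training and other exponential families remain to be studied.

\appendices
\section{Properties of the Value Function}\label{app:basic}
We drop the subscript $\alpha$ when it is clear. Throughout, $Z$ is a standard normal variable with distribution function $\Phi$, and $S(t):=g(t)+g(-t)$. For $\alpha>1$, the range of $g$ is the interval from $g(-\infty)=-1/\beta$ to $g(\infty)=(2^\beta-1)/\beta$, and
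\begin{equation}\label{eq:A}
\Delta_\alpha(P,Q)=\frac{2^\beta}{\beta}\big(A(P,Q)-2^{1/\alpha}\big),\qquad A(P,Q):=\sup_{f\text{ affine}}\ P\sigma(f)^\beta+Q\sigma(-f)^\beta.
\end{equation}

\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\roman*)]
\item $g_\alpha(t)$ is nondecreasing in $\alpha$, and $g_1(t)=t/2-\log\cosh(t/2)$.
\item For $\alpha>1$, $\sigma(t)\sigma(-t)\le g'(t)\le1$ and $|g''|\le1$. Moreover, $g'$ takes each value at most twice and tends to $0$ at $\pm\infty$.
\item For $\alpha>1$, $-t^2/(2\alpha)\le S(t)\le-\tanh^2(t/2)/\alpha$.
\item For $\alpha>1$, $A(P,Q)\ge1+\HS(P,Q)$, with equality at $\alpha=\infty$.
\item Let $P,Q$ be finite mixtures of Gaussian and compactly supported distributions. If their means differ, then $\Delta_\alpha(P,Q)>0$ for all $\alpha$. If their means agree, then $\Delta_\alpha(P,Q)=0$ for $\alpha\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
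(i) The integrand $z^{\beta-1}$ increases with $\beta$ for $z>1$ and decreases for $z<1$. Also $2\sigma(t)=e^{t/2}/\cosh(t/2)$.

(ii) We have $g'=(2\sigma)^\beta(1-\sigma)$ and $g''=g'\cdot(\beta(1-\sigma)-\sigma)$. Now $\sigma\le(2\sigma)^\beta\le\max(1,2\sigma)$, and the factor $\beta(1-\sigma)-\sigma$ lies in $[-1,1]$ and has one zero.

(iii) $S$ is even, and $S'(t)=g'(-t)(e^{-t/\alpha}-1)\ge-t/\alpha$ for $t\ge0$. This gives the lower bound. With $y=\tanh(t/2)$ we have $S=((1+y)^\beta+(1-y)^\beta-2)/\beta$. This function of $y$ and its derivative vanish at $0$, and its second derivative is $-((1+y)^{\beta-2}+(1-y)^{\beta-2})/\alpha\le-2/\alpha$.

(iv) Indicators of halfspaces are pointwise limits of logistic discriminators. Equality at $\beta=1$ follows from $\sigma(f)=\int_0^1\mathbf 1\{\sigma(f)>y\}dy$.

(v) Let $m$ be the mean of $P$ minus that of $Q$. The derivative of $s\mapsto J(s\,m\cdot x;P,Q)$ at $0$ is $\|m\|^2/2$, which proves the first claim. For $\alpha\le1$ and $f=w\cdot x+b$, part (i) gives
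\begin{equation}\label{eq:concave}
J_\alpha(f;P,Q)\le w\cdot m/2-P\log\cosh(f/2),
\end{equation}
which proves the second.
\end{proof}

\section{Proof of Theorem~\ref{thm:hier}}\label{app:hier}
Part (a) and the first claim of (b) follow from Lemma~\ref{lem:basic}(i) and (v). Suppose $P$ is not supported on a hyperplane. The convex function $\omega\mapsto P\log\cosh(f/2)$ has minimum $0$ at the origin, with a positive definite Hessian there. It is thus at least $c_P\min(\|\omega\|,\|\omega\|^2)$ for some $c_P>0$. By~\eqref{eq:concave}, $\Delta_\alpha(P,Q)\le\|m\|^2/(16c_P)$ whenever $\|m\|\le2c_P$. Conversely, Taylor's theorem with $f=s\,m\cdot x/\|m\|$ gives $\Delta_\alpha(P,Q)\ge s\|m\|/2-Ks^2$ for all $s\in(0,1]$, where $K$ depends only on $\alpha$ and the ball. This proves (b).

For $\alpha>1$, the upper bound in~\eqref{eq:res} follows from~\eqref{eq:A} and Lemma~\ref{lem:basic}(iv), and this settles $\alpha=\infty$. For $\alpha=1$ the upper bound is trivial, and the lower bound follows from (a) by letting $\alpha\downarrow1$. It remains to prove the lower bound for $1<\alpha<\infty$. We work on a diameter of the ball, identified with $[-1,1]$.

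Fix $0<\rho<2^{1/\alpha}-1$ and put $\kappa=(1-\rho)/2$. For small $\tau>0$, let
\[
P_\tau=\kappa\delta_{-1}+\kappa\delta_1+\rho\delta_\tau,\qquad
Q_\tau=(\kappa-\rho\tau/2)\delta_{-1}+(\kappa+\rho\tau/2)\delta_1+\rho\delta_0 .
\]
The halfline $[\tau,\infty)$ shows that $\HS(P_\tau,Q_\tau)\ge\rho(1-\tau/2)$. It therefore suffices to show that $\Delta_\alpha(P_\tau,Q_\tau)=0$ for all small $\tau$. For $f=wx+b$,
\begin{equation}\label{eq:four}
J(f;P_\tau,Q_\tau)=\kappa\big[S(f(1))+S(f(-1))\big]+\rho\big[g(f(\tau))+g(-f(0))\big]+\frac{\rho\tau}{2}\big[g(-f(1))-g(-f(-1))\big].
\end{equation}
Let $N=|w|+|b|=\max|f(\pm1)|$. Since $g(-b)\le-g(b)$, the mean value theorem bounds the sum of the last two terms by $\rho\tau w(g'(\xi)-g'(\xi'))$ for some $\xi,\xi'\in[-N,N]$. Lemma~\ref{lem:basic}(ii) and (iii) then give
\[
J(f;P_\tau,Q_\tau)\le-\frac\kappa\alpha\tanh^2(N/2)+2\tau N^2 .
\]
Suppose that $\tau_k\to0$ and $J_k:=J(f_k;P_{\tau_k},Q_{\tau_k})>0$. The last display forces $N_k\to\infty$. The third term of~\eqref{eq:four} tends to $0$ because $g$ is bounded. Pass to a subsequence on which $f_k(0)$ and $f_k(\tau_k)$ converge in $[-\infty,\infty]$.

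If the two limits agree, then $S\le0$ gives $\limsup J_k\le\kappa S(\infty)<0$. If they differ, then $|w_k|\to\infty$, and $f_k$ eventually takes a fixed finite value somewhere in $[0,\tau_k]$. Hence $|f_k(\pm1)|\to\infty$, and
\[
\limsup J_k\le(1-\rho)S(\infty)+2\rho g(\infty)=\frac{2^\beta(1+\rho)-2}{\beta}<0 .
\]
Both cases contradict $J_k>0$, which proves~\eqref{eq:res}.

Finally, for $1\le\alpha_1<\alpha_2$, equation~\eqref{eq:res} provides $P,Q$ with $\Delta_{\alpha_1}(P,Q)=0<\Delta_{\alpha_2}(P,Q)$. Part (a) and the constant sequence $Q_n=Q$ show that $\Delta_{\alpha_2}$ is strictly stronger. \qed

\section{Proof of Theorem~\ref{thm:bias}}\label{app:bias}
By translation, assume $\mu=0$. By~\eqref{eq:A}, the solutions are the minimizers of $\theta\mapsto A(P_r,\N_\theta)$. Put $a=1-\eps$ and $v=\Lambda(0)+\eps$.

\emph{Existence.} For any distribution $P$, the map $\theta\mapsto A(P,\N_\theta)$ is continuous, since $\N_\theta$ is continuous in total variation. It tends to $2$ as $\|\theta\|\to\infty$ by Lemma~\ref{lem:basic}(iv). It is also strictly below $2$. Otherwise some sets $H_k=\{f_k>0\}$ would satisfy $P(H_k)\to1$ and $\N_\theta(H_k)\to0$, and the second limit forces $H_k$ to leave every compact set. So a minimizer exists.

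\emph{The function $\Lambda$.} By H\"older's inequality,
\begin{equation}\label{eq:holder}
\max_{D\in[0,1]}\ pD^\beta+q(1-D)^\beta=(p^\alpha+q^\alpha)^{1/\alpha}\qquad(p,q>0),
\end{equation}
with maximizer $D=\sigma(\alpha\log(p/q))$, as in~\cite{KSS}. Gaussian log-likelihood ratios are affine. Hence the supremum of $a\N_0D^\beta+\N_\theta(1-D)^\beta$ equals $\Lambda(\|\theta\|)$, whether it is taken over all discriminators or only logistic ones.

For $d=1$ and $\theta=r>0$, the maximizer is nonincreasing and nonconstant, so its payoff strictly increases when $r$ is replaced by $r'>r$. Thus $\Lambda$ is continuous and strictly increasing, from $\Lambda(0)=(1+a^\alpha)^{1/\alpha}$ to $\Lambda(\infty)=1+a$. Equation~\eqref{eq:curve} has a root if and only if $(1+a^\alpha)^{1/\alpha}<2a$, which is~\eqref{eq:bp}.

\emph{Upper bound.} The contamination contributes between $0$ and $\eps$ to the payoff. Every solution therefore satisfies
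\[
\Lambda(\|\hat\theta\|)\le A(P_r,\N_{\hat\theta})\le A(P_r,\N_0)\le v .
\]

\emph{Lower bound for $d=1$.} Fix any $r>0$ with $\Lambda(r)<v$. We find $\nu$ for which every solution is at least $r$. Together with the upper bound, this proves both~\eqref{eq:bp} and~\eqref{eq:curve}. Take $\nu=\delta_R$ and write
\[
F_R(D,\theta)=a\N_0D^\beta+\eps D(R)^\beta+\N_\theta(1-D)^\beta .
\]
Let $A_R^+$ and $A_R^-$ be the suprema of $F_R(D,r)$ over nondecreasing and nonincreasing logistic $D$, respectively. We claim that
\begin{equation}\label{eq:pm}
\liminf_{R\to\infty}A_R^+\ge v>\max\{\Lambda(r),2^{1/\alpha}\}\ge\limsup_{R\to\infty}A_R^- .
\end{equation}
For $D=\sigma(x/\sqrt R+b)$, the payoff tends to $a\sigma(b)^\beta+\eps+\sigma(-b)^\beta$. Optimizing over $b$ gives the first inequality. The inequality $v>2^{1/\alpha}$ is the strict triangle inequality for $(1,1)=(a,1)+(\eps,0)$ in $\ell_\alpha$ when $\alpha<\infty$, and it reads $1+\eps>1$ when $\alpha=\infty$.

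For the last inequality, let $R_k\to\infty$ and let $f_k$ be nonincreasing affine functions. We may assume that $f_k(0)$ and $f_k(R_k)$ converge in $[-\infty,\infty]$. There are three cases.
\begin{itemize}[leftmargin=*]
\item If $f_k(R_k)\to-\infty$, the outlier term vanishes, and the limiting payoff is at most $\Lambda(r)$.
\item If $f_k(R_k)$ is bounded below and $f_k(0)\to\infty$, then $f_k(x)\ge(f_k(0)+f_k(R_k))/2\to\infty$ for $x\le R_k/2$. The limiting payoff is at most $1$.
\item Otherwise both sequences are bounded, so $f_k$ converges pointwise to a constant $b$. Since $f_k(R_k)\le f_k(0)$, the limiting payoff is at most $\sigma(b)^\beta+\sigma(-b)^\beta\le2^{1/\alpha}$.
\end{itemize}
This proves~\eqref{eq:pm}. Fix $R$ with $A_R^+>\max\{A_R^-,2^{1/\alpha}\}$. By Helly's selection theorem, a maximizing sequence for $A_R^+$ has a subsequence converging pointwise to a nondecreasing function $D$. By dominated convergence, $F_R(D,r)=A_R^+=A(P_r,\N_r)$, and $F_R(D,\theta)\le A(P_r,\N_\theta)$ for all $\theta$. Constants earn at most $2^{1/\alpha}$, so $D$ is not constant. Hence $F_R(D,\theta)$ is strictly decreasing in $\theta$, and
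\[
A(P_r,\N_\theta)\ge F_R(D,\theta)>A(P_r,\N_r)\qquad\text{for all }\theta<r .
\]

\emph{Lower bound for $d>1$.} Let $\nu$ be the product of $\delta_R$ and a standard Gaussian on the last $d-1$ coordinates. Discriminators that use only $x_1$ show that the value at $\theta$ is at least the one-dimensional value at $\theta_1$. At $\theta=re_1$ the two values are equal, as one sees by conditioning on the last $d-1$ coordinates. Thus every solution has $\hat\theta_1\ge r$.

\emph{Estimates.} Let $\alpha<\infty$, $h(y)=(a^\alpha+y^\alpha)^{1/\alpha}$ and $L=e^{rZ-r^2/2}$, so that $\Lambda(r)=\E h(L)$. Gaussian integration by parts gives
\[
\Lambda'(r)=r\,\E[L^2h''(L)]=(\alpha-1)\,r\,\E\Big[h(L)\frac{a^\alpha L^\alpha}{(a^\alpha+L^\alpha)^2}\Big].
\]
The fraction is at most $1/4$ and $\Lambda\le2$. So $\Lambda(r)-\Lambda(0)\le(\alpha-1)r^2/4$, which gives the stated lower bound on $B_\alpha$. By dominated convergence, $\Lambda'(r)/r\to(\alpha-1)2^{1/\alpha}/4$ as $(r,\eps)\to(0,0)$. Integrating and using~\eqref{eq:curve} gives~\eqref{eq:small}. \qed

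\section{Proof of Theorem~\ref{thm:finite}(a) and (b)}\label{app:ab}
Assume $\mu=0$. Let $W_i=Y_i-\bar Y$, let $\hat P$ be the empirical distribution of the $W_i$, and let $Y$ and $W$ be the $n\times d$ matrices with rows $Y_i$ and $W_i$. Below, $C$ denotes a universal constant that may change between lines.

\begin{definition}
A distribution $P$ is $\lambda$-regular if it has mean zero, $\HS(P,\N_0)\le\lambda$, and $|(P-\N_0)h(u\cdot x)|\le\lambda$ for all unit vectors $u$ and all $h\in C^2(\R)$ with $|h''|\le1$.
\end{definition}
In the last condition we may assume $h'(0)=0$, because both means vanish.

\begin{lemma}\label{lem:reg}
If $\eta\le1$, then with probability at least $1-\delta/2$, $\|\bar Y\|\le C\eta$ and $\hat P$ is $C\eta$-regular.
\end{lemma}
The increment argument below goes back to Schechtman~\cite{Schechtman}; see~\cite{BM} for related uniform estimates on Gaussian marginals.
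\begin{proof}
For $y\in\R^n$, let $T(y)$ be the supremum of $|\frac1n\sum_ih(y_i)-\E h(Z)|$ over $h\in C^1(\R)$ with $|h'(t)|\le1+|t|$. If $F_y$ is the empirical distribution function of $y$, integration by parts gives $T(y)\le\int(1+|t|)|F_y-\Phi|\,dt$. For a standard Gaussian vector $\xi$ we have $\E|F_\xi-\Phi|\le\sqrt{\Phi(1-\Phi)/n}$, so $\E T(\xi)\le C_0/\sqrt n$. By Markov's inequality, the set
\[
\mathcal E=\{y:T(y)\le4C_0/\sqrt n,\ \|y\|\le2\sqrt n\}
\]
has Gaussian measure at least $1/2$. The function $\psi=\operatorname{dist}(\cdot,\mathcal E)$ is therefore $1$-Lipschitz with median $0$.

For unit vectors $u$ and $u'$, the vectors $Y(u+u')/2$ and $Y(u-u')/2$ are independent. Given the first, $\psi(Yu)-\psi(Yu')$ is an odd, $\|u-u'\|$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives
\[
\Pr\big(|\psi(Yu)-\psi(Yu')|>t\big)\le2\exp\big(-t^2/(2\|u-u'\|^2)\big).
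\]
By Dudley's inequality~\cite[Theorem~8.1.6]{Vershynin}, a process on the unit sphere with such increments has oscillation at most $C(\sqrt d+t)$ with probability at least $1-2e^{-t^2}$. Combining this with concentration of $\psi(Ye_1)$, we get $\sup_u\psi(Yu)\le C\eta\sqrt n$ with probability at least $1-\delta/4$.

If $y\in\mathcal E$ and $\|z-y\|\le C\eta\sqrt n$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:T}
T(z)\le T(y)+\frac1n\sum_i|z_i-y_i|\,(1+|y_i|+|z_i-y_i|)\le C\eta .
\end{equation}
Taking $z=Yu$ and $h(t)=t$ shows that $\|\bar Y\|\le C\eta$. Hence each $Wu$ is also within $C\eta\sqrt n$ of $\mathcal E$, and~\eqref{eq:T} with $z=Wu$ gives the condition on smooth functions.

Halfspaces have VC dimension $d+1$. By the VC bound~\cite[Theorem~8.3.23]{Vershynin} and McDiarmid's inequality, the empirical distribution of the $Y_i$ is within $C\eta$ of $\N_0$ in $\HS$ with probability at least $1-\delta/4$. Centering adds at most $\|\bar Y\|$ to this distance.
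\end{proof}

\begin{lemma}\label{lem:det}
Let $P$ be $\lambda$-regular with $\lambda\le1/180$, and let $\alpha\in(1,\infty]$. For a universal $c_1>0$, all $\theta$ and all $s\in(0,1]$,
\begin{align}
\Delta_\alpha(P,\N_0)&\le(90\lambda-1/\alpha)_+,\label{eq:up}\\
\Delta_\alpha(P,\N_\theta)&\ge c_1s\min(\|\theta\|,1)-(\lambda+1/\alpha)s^2.\label{eq:low}
\end{align}
\end{lemma}
\begin{proof}
First let $\alpha\ge2$, so that the range of $g$ has length $2^\beta/\beta\le3$. Write $f=s\,u\cdot x+b$ with $\|u\|=1$ and any $s\ge0$. Integrating over the superlevel sets of $g(f)$ gives $|(P-\N_0)g(f)|\le3\lambda$. The bound $|g''|\le1$ gives $|(P-\N_0)g(f)|\le\lambda s^2$. Also $|sZ+b|\ge s$ with probability at least $1-\Phi(1)$, so
\[
\N_0\tanh^2(f/2)\ge(1-\Phi(1))\tanh^2(1/2)\min(s^2,1)\ge\min(s^2,1)/30 .
\]
By Lemma~\ref{lem:basic}(iii),
\[
J(f;P,\N_0)=(P-\N_0)g(f)+\N_0S(f)\le(90\lambda-1/\alpha)\,\N_0\tanh^2(f/2).
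\]
This proves~\eqref{eq:up} for $\alpha\ge2$. For $\alpha<2$, Lemma~\ref{lem:basic}(i) gives $\Delta_\alpha\le\Delta_2=0$.

Now let $\alpha>1$, write $\theta=ru$ with $r=\|\theta\|$, and take $f=-s\,u\cdot x$. Then
\[
J(f;P,\N_\theta)=(P-\N_0)g(f)+\E S(sZ)+\E[g(sZ+sr)-g(sZ)].
\]
The first two terms are at least $-\lambda s^2$ and $-s^2/(2\alpha)$. In the third, restrict to $|Z|\le1$ and replace $r$ by $\min(r,1)$. Lemma~\ref{lem:basic}(ii) gives~\eqref{eq:low} with $c_1=\Pr(|Z|\le1)\sigma(2)\sigma(-2)$.
\end{proof}

\emph{Proof of (a).} Work on the event of Lemma~\ref{lem:reg}, with $\lambda=C\eta\le1/180$. An $\eps$-corruption changes every divergence by at most $\eps2^\beta/\beta\le2\eps/\beta$. Comparing $\hat\theta$ with $\bar Y$ and using~\eqref{eq:up},
\[
\Delta_\alpha(\hat P,\N_{\hat\theta-\bar Y})\le m:=(90\lambda-1/\alpha)_++4\eps/\beta .
\]
Put $\kappa=\lambda+1/\alpha$. By~\eqref{eq:low},
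\[
c_1\min(\|\hat\theta-\bar Y\|,1)\le\inf_{0<s\le1}(m/s+\kappa s)\le2\max(m,\sqrt{\kappa m}).
\]
If $90\lambda\le1/\alpha$, then $m=4\eps/\beta$ and $\kappa m\le8\eps/(\alpha-1)$. For small $c$, this case covers $\alpha\eta\le c$. Otherwise, both $m$ and $\kappa$ are at most $91\lambda+4\eps/\beta$. In either case the right side is below $c_1$ when $c$ is small, so the minimum on the left equals $\|\hat\theta-\bar Y\|$. Since $\eps/\beta=\eps+\eps/(\alpha-1)\le\eps+\sqrt{\eps/(\alpha-1)}$, the bound~\eqref{eq:finite} follows. \qed

\emph{Proof of (b).} Let $k=\eps n$ and $R=c/\sqrt{\alpha\eps}$, and add $Re_1$ to $Y_1,\dots,Y_k$. The sample mean moves by $\eps R=c\sqrt{\eps/\alpha}$. Let $\tilde P$ be the empirical distribution of the recentered points $W_i+(\mathbf 1\{i\le k\}-\eps)Re_1$.

The operator norm of a $k\times d$ standard Gaussian matrix exceeds $\sqrt k+\sqrt d+t$ with probability at most $e^{-t^2/2}$. So with probability at least $1-\delta$, the event of Lemma~\ref{lem:reg} holds and the first $k$ rows of $Y$ have norm at most $\sqrt k+C\eta\sqrt n$. For any unit vector $u$, the numbers $y_i=u\cdot W_i$ then satisfy
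\[
\frac1n\sum_{i\le k}|y_i|\le C(\eps+\eta\sqrt\eps),\qquad\frac1n\sum_{i\le n}|y_i|\le C .
\]
The second bound uses regularity with $h(t)=t^2/2$. If $h'(0)=0$ and $|h''|\le1$, then $|h(y+t)-h(y)|\le|y||t|+t^2/2$. Hence
\[
|(\tilde P-\hat P)h(u\cdot x)|\le C(\eps R+\eta\sqrt\eps R+\eps R^2).
\]
Also $\HS(\tilde P,\N_0)\le C\eta+\eps+\eps R$. Because $\eta,\eps\le c/\alpha$, it follows that $\tilde P$ is $(Cc/\alpha)$-regular. For small $c$, \eqref{eq:up} gives $\Delta_\alpha(\tilde P,\N_0)=0$. By Lemma~\ref{lem:basic}(v), the corrupted sample mean is the unique solution. \qed

\section{Proof of Theorem~\ref{thm:finite}(c)}\label{app:c}
We keep the notation of Appendix~\ref{app:ab}. The first lemma shows that centering does not remove the halfspace discrepancy.

\begin{lemma}\label{lem:disc}
For a universal $c_2>0$ and $n\ge d$, $\HS(\hat P,\N_0)\ge c_2\sqrt{d/n}$ with probability at least $1-Ce^{-c_2d}$.
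\end{lemma}
\begin{proof}
We may assume that $d$ is large. The columns of $W$ are independent standard Gaussian vectors in $\mathbf 1^\perp\subset\R^n$. Write $W=[\,y\ \ M\,]$, and set
\[
e=y/\|y\|,\qquad z=M^{\mathsf T}e,\qquad y'=(M-ez^{\mathsf T})z/\|z\|,\qquad u=(1,z/\|z\|)/\sqrt2 .
\]
Given $y$, the vector $z$ is standard Gaussian in $\R^{d-1}$ and independent of $M-ez^{\mathsf T}$. Thus $y'$ is standard Gaussian in $\{\mathbf 1,y\}^\perp$. Since $\sqrt2\,Wu=(\|y\|+\|z\|)e+y'$,
\[
\|Wu\|\ge(\|y\|+\|z\|+\|y'\|)/2 .
\]
The vector $u$ is a function of $W^{\mathsf T}W$, and the law of $W$ is invariant under rotations of $\mathbf 1^\perp$. So the direction of $Wu$ is uniform in $\mathbf 1^\perp$. On an enlarged probability space we can write $Wu=\ell(\xi-\bar\xi\mathbf 1)$, where $\xi$ is standard Gaussian in $\R^n$, $\bar\xi$ is its average, and $\ell\ge\|Wu\|/\|\xi\|$.

Let $\gamma=\sqrt{d/n}$ and $t=\sqrt d/100$. By Gaussian concentration and the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-Ce^{-c_2d}$,
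\[
\|y\|,\|y'\|\ge\sqrt n-t,\quad\|z\|\ge\sqrt d-t,\quad\|\xi\|\le\sqrt n+t,\quad|\bar\xi|\le\frac\gamma{100},\quad\sup|F_\xi-\Phi|\le\frac\gamma{100}.
\]
These bounds give $\ell\ge1+\gamma/4$. For $H=\{u\cdot x>1+\gamma/4\}$ we obtain $\hat P(H)\ge1-\Phi(1)-\gamma/50$, whereas $\N_0(H)\le1-\Phi(1)-\varphi(5/4)\gamma/4$. The difference is at least $\gamma/50$.
\end{proof}

\begin{lemma}\label{lem:generic}
There is a universal $n_0$ such that, for $n>n_0d$ and each $\alpha\in(1,\infty]$, the following holds almost surely: if $\Delta_\alpha(\hat P,\N_0)>0$, then $0$ does not minimize $\theta\mapsto\Delta_\alpha(\hat P,\N_\theta)$.
\end{lemma}
\begin{proof}
The matrix $W$ has a density on $\mathcal V=\{W:\sum_iW_i=0\}$. Almost surely any $d+1$ of its rows are affinely independent, and we assume this. Write $\Psi(W)=\Delta_\alpha(\hat P,\N_0)$ and suppose $\Psi(W)>0$.

\emph{Step 1: maximizers.} Every sequence of affine functions has a subsequence that converges in $[-\infty,\infty]$ almost everywhere and at each $W_i$. To see this, divide by the norm of the coefficients if they are unbounded. The limit is affine, or an infinite constant, or equal to $+\infty$ and $-\infty$ on the two sides of a hyperplane. For a maximizing sequence the limit is not constant, because $S\le0$. In the last case, setting the limit to $+\infty$ on the hyperplane cannot lower its payoff. So every maximizing sequence has a subsequence converging almost everywhere to a maximizer of one of two types:
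\begin{enumerate}[label=(\Roman*)]
\item $f=s\,u\cdot x+b$ with $s>0$;
\item $f=+\infty$ on $H=\{u\cdot x\ge t\}$ and $f=-\infty$ elsewhere, with payoff $S(\infty)+\frac{2^\beta}{\beta}(\hat P(H)-\N_0(H))$.
\end{enumerate}
We call the unit vector $u$ the \emph{direction} of the maximizer.

\emph{Step 2: smooth minorants.} Each maximizer gives a smooth function of $W'$ that lies below $\Psi$ near $W$, equals $\Psi$ at $W$, and has gradient $(q_1u,\dots,q_nu)$ there.

For type I, keep $f$ fixed. Then $q_i=sg'(s\,u\cdot W_i+b)/n$. By Lemma~\ref{lem:basic}(ii) and affine independence, at most $2d$ of the $q_i$ can share a value.

For type II, let $I$ index the points on the boundary of $H$. Then $|I|\le d$, and $I$ is nonempty, since otherwise increasing $t$ would raise the payoff. Choose affine functions $\ell_j$, $j\in I$, with $\ell_j(W_i)=\mathbf 1\{i=j\}$ for $i\in I$ and $\sum_j\ell_j\equiv1$. For $W'$ near $W$, solve the linear system
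\[
u\cdot W_i'=t+\sum_{j\in I}t_j\ell_j(W_i'),\qquad i\in I.
\]
Its solution is smooth, with $t_j=u\cdot(W_j'-W_j)+O(\|W'-W\|^2)$. The halfspace $\{u\cdot x\ge t+\sum_jt_j\ell_j(x)\}$ contains $W_i'$ exactly when $H$ contains $W_i$, so its payoff is the required minorant. Here $q_i=0$ for $i\notin I$. Raising all $t_j$ equally amounts to raising $t$, so $\sum_iq_i=2^\beta\varphi(t)/\beta>0$.

\emph{Step 3: almost surely all these gradients agree on $\mathcal V$.} Fix a basis of $\mathcal V$. Suppose two minorants have different derivatives along a basis vector $E$, and let $p$ be a rational number strictly between them. Then $\tau\mapsto\Psi(W+\tau E)-p\tau$ has a strict local minimum at $0$. A real function has only countably many strict local minimum points. So for fixed $E$ and $p$, the set of $W$ with this last property meets each line parallel to $E$ in a countable set. The set is coanalytic, hence Lebesgue measurable, because $\Psi$ is lower semicontinuous. By Fubini's theorem it is null.

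Consequently, almost surely, for any two maximizers there is a vector $z\in\R^d$ with
\begin{equation}\label{eq:grad}
q_iu-q_i'u'=z\qquad\text{for all }i .
\end{equation}

\emph{Step 4: all maximizers have the same direction.} Take $n_0\ge3$. If both maximizers are of type II, an index outside $I\cup I'$ gives $z=0$, and summing~\eqref{eq:grad} gives $u=u'$. If the types differ, at least $n-d>2d$ of the type I coefficients coincide, which is impossible.

Suppose both are of type I. If $u$ and $u'$ are linearly independent, all $q_i$ coincide, which is again impossible. If $u'=-u$, the function
\[
G(y)=sg'(sy+b)+s'g'(-s'y+b')
\]
takes a single value at all the points $u\cdot W_i$, of which at least $n/d$ are distinct. Now $G$ is analytic, positive, and tends to $0$ at $\pm\infty$, so its level sets are finite. They form one family, with parameters $\beta,s,s',b,b'$ and the level, that is definable in the real exponential field. This structure is o-minimal~\cite{Wilkie}, and in an o-minimal structure the finite members of a definable family have uniformly bounded size~\cite[Chapter~3]{vdD}. Taking $n_0$ above this bound excludes $u'=-u$.

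\emph{Step 5: descent.} Let $u$ be the common direction, and suppose that $0$ is a minimizer. Choose affine $f_k$ with $J(f_k;\hat P,\N_{u/k})\ge\Psi(W)-k^{-2}$. The density of $\N_{u/k}$ with respect to $\N_0$ is $1+u\cdot x/k+O(k^{-2})$ in $L^1(\N_0)$, and $g$ is bounded. Hence
\[
\Psi(W)\le J(f_k;\hat P,\N_0)+\frac1k\N_0\big[(u\cdot x)\,g(-f_k)\big]+O(k^{-2}).
\]
Since $J(f_k;\hat P,\N_0)\le\Psi(W)$, the sequence $(f_k)$ is maximizing and $\liminf_k\N_0[(u\cdot x)g(-f_k)]\ge0$. By Steps 1 and 4, a subsequence converges almost everywhere to a maximizer $f$ with direction $u$. But $g(-f)$ is a nonconstant, nonincreasing function of $u\cdot x$, so $\N_0[(u\cdot x)g(-f)]<0$. This contradicts dominated convergence.
\end{proof}

\emph{Proof of (c).} For small $c$, the assumption $\eta\le c$ gives $n>n_0d$. Since $2^{1/\alpha}-1\le1/\alpha$, equation~\eqref{eq:A} and Lemma~\ref{lem:basic}(iv) show that $\Delta_\alpha(\hat P,\N_0)>0$ whenever $\HS(\hat P,\N_0)>1/\alpha$. By Lemma~\ref{lem:generic},
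\[
\Pr(\bar Y\text{ is a solution})\le\Pr\big(\HS(\hat P,\N_0)\le1/\alpha\big).
\]
Lemma~\ref{lem:disc} now gives the first claim. For the second, note that $\HS(\hat P,\N_0)\ge|\hat P(x_1>0)-1/2|$. The variable $\sqrt n\,(\hat P(x_1>0)-1/2)$ converges in law to a centered normal variable of variance $1/4-1/(2\pi)>0$~\cite{David}. So the probability above tends to zero when $\sqrt n/\alpha\to0$. \qed

\end{document}
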